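\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{mathpazo}
\usepackage{amssymb, amsmath}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\En}{\mathcal{D}}
\newcommand{\thr}{\mathrm{thr}}
\newcommand{\best}{\mathrm{best}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\eps}{\varepsilon_0}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\begin{document}

\title[The order of the loss in repeated rent-or-buy]{The Order of the Loss in Repeated
Rent-or-Buy\\ for Every I.I.D.\ Growth of Finite Mean\\ at Large Reset Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

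\begin{abstract}
In repeated rent-or-buy, a discrete form of dynamic TCP acknowledgment, a growing history is
billed at every call until a reset of price $K$ clears it. Under constant growth the threshold
rule is known to lose at most $K$ against the best schedule in hindsight. We find the order of
its expected loss under i.i.d.\ growth, for every nondegenerate law of finite mean and every $K$
that is large enough for that law. Up to absolute constant factors, the long-run loss per call
is an explicit integral of a truncated variance. No online rule improves on it by more than an
absolute factor, even a randomized rule that knows the law. For tails of index $p\in(1,2)$ the
loss per call has order $K^{(3-p)/(2p+2)}$. It has order $K^{1/6}(\ln K)^{5/3}$ for $p=2$, and
$K^{1/6}\ln K$ for finite variance. The bounds add over $P$ independent runs with different
laws, up to $O(PK)$. The proof treats a schedule as an elastic curve and measures what hindsight
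saves at each length scale.
\end{abstract}

\keywords{Online algorithms, rent-or-buy, dynamic TCP acknowledgment, lot sizing, additive
guarantees, heavy tails, chaining}

\maketitle

\section{Introduction}\label{sec:intro}

A session consists of $N+1$ calls, and each of the first $N$ appends an increment $a_s\ge0$ to a
history. Every call is billed the current history as \emph{rent}. At any call one may also pay a
price $K>0$ to \emph{reset}, which empties the history. An online \emph{rule} chooses the resets
without seeing future increments. Its \emph{loss} is its cost minus that of the best schedule in
hindsight. This is the repeated rent-or-buy model of Schiavo \cite{schiavo}, who uses it to ask
when an LLM agent should summarize its context. It is a discrete form of dynamic TCP
acknowledgment \cite{dooly}, and its offline version is lot sizing \cite{ww} with time reversed.

\subsection*{What is known.}
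The \emph{threshold rule} resets once the rents since its last reset add up to $K$. It is
$2$-competitive, which is best possible without randomization \cite{dooly}. Schiavo
\cite{schiavo} proved that its loss is at most $(2P-1)K$ when the increments are constant on each
of $P$ runs. When the increments are noisy, $P$ is typically of order $N$ and that bound gives no
information. The extension in \cite{schiavo} to increments within a factor $1+\varepsilon$ of
such runs does not reach growth that comes in bursts, such as an occasional very long tool
output. For Poisson arrivals of known rate, Lu, Ren and Liu \cite{lu} find the best online cost,
express the offline cost by a convergent expansion, and show that the worst ratio of the two is
about $1.409$. These results leave open how the loss depends on the law of the increments, and
whether a rule that knows the law can lose much less than the threshold rule.

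\subsection*{Our result.}
We answer both questions for all laws of finite mean, when $K$ is large. Let $\nu$ be a law on
$[0,\infty)$ with mean $\mu\in(0,\infty)$, and let $a,a'$ be independent with law $\nu$. Put
\[
 Q=\sqrt{K\mu},\qquad \zeta=\min\{|a-a'|,Q\},\qquad u(x)=\E\bigl[\zeta\min\{\zeta,x\}\bigr].
\]
Here $Q$ is the order of the cost per call, and $u$ is a truncated variance. Define
\begin{equation}\label{eq:Psi}
 \Psi_\nu(K)=\frac{K^{1/6}}{\sqrt\mu}\int_0^{x_*}u(x)^{2/3}\,\frac{dx}{x},
 \qquad\text{where $x_*>0$ solves } x_*^3=K\,u(x_*).
\end{equation}
If $\nu$ is a point mass, put $\Psi_\nu(K)=0$. For an absolute constant $\eps>0$, we say that $K$
is \emph{large for} $\nu$ if
\begin{equation}\label{eq:large}
 \E\bigl[a\,\one\{a>\eps Q\}\bigr]\le\eps\mu.
\end{equation}
For each $\nu$ this holds from some value of $K$ on. A \emph{random session with $P$ runs} has
independent increments: first $N_1$ with law $\nu_1$, then $N_2$ with law $\nu_2$, and so on up
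to $\nu_P$.

\begin{thm}[Main Theorem]\label{thm:main}
There are absolute constants $\eps,c,C>0$ with the following property. Let $S$ be a random
session with $P$ runs whose laws $\nu_i$ have means $\mu_i\in(0,\infty)$, and let $K$ be large
for every $\nu_i$.
\begin{enumerate}[nosep]
\item The threshold rule satisfies
\[
 \E\loss_{\thr}(S)\le C\sum_{i=1}^PN_i\bigl(\Psi_{\nu_i}(K)+\mu_i\bigr)+CPK.
\]
\item Every rule $\pi$, even a randomized one that knows all $\nu_i$ and $N_i$, satisfies
\[
 \E\loss_\pi(S)\ge\sum_{i=1}^PN_i\bigl(c\,\Psi_{\nu_i}(K)-C\mu_i\bigr)-CPK.
\]
\end{enumerate}
\end{thm}

So a change of law costs $O(K)$, as a change of rate does in \cite{schiavo}, and noise costs
about $\Psi_\nu(K)$ per call. The terms $\mu_i$ absorb the effect of discrete time. For a fixed
law that is not a point mass they become negligible as $K$ grows. The theorem needs no moment
beyond the first and no regularity of the tail, and its constants are the same for all laws.

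\subsection*{The proof.}
Take $\mu=1$, so that the ideal time between resets is $L=\sqrt{2K}$. Shifting $m$ consecutive
resets gradually, by up to $md$ calls, costs about $md^2$ under constant growth. The shift also
moves about $m^2d$ increments across a reset, which changes the wait of each by about $L$. With
hindsight, one can make the shift only when those increments are larger than usual. Balancing
the two effects gives a value $d=d_m$ and a saving of order $d_m^2$ per reset. We show that the
savings of the dyadic scales $m$ add up and that nothing more can be saved. Their sum is the
integral \eqref{eq:Psi}. The upper bound is a chaining argument in which each increment leaves
the chain at a scale set by its own size. The lower bound builds a schedule from coarse scales
to fine ones without looking at any increment twice. Increments of order $Q$ or more need a
separate argument, because an online rule can profit from them too.

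\subsection*{The rule or the problem?}
Up to a constant factor, the loss is forced by the problem. For every nondegenerate law of finite
mean and all sufficiently large $K$, the long-run loss of the threshold rule is within an
absolute factor of that of the best rule designed for the law. For the laws in
Table~\ref{tab:rates} the factor tends to $1$ (Theorem~\ref{thm:rates}).

\begin{table}[h]
\centering\small
\caption{Long-run expected loss per call for a fixed law as $K\to\infty$. The last column bounds
the part of the threshold rule's loss that another rule could avoid.}\label{tab:rates}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lll@{}}
\toprule
law & order of the loss & avoidable part\\
\midrule
$\Prob(a>x)\asymp x^{-p}$, $1<p<2$ & $K^{(3-p)/(2p+2)}$ & $O(K^{1-p/2})$\\
$\Prob(a>x)\asymp x^{-2}$ & $K^{1/6}(\ln K)^{5/3}$ & $O(\ln K)$\\
finite positive variance & $K^{1/6}\ln K$ & $O(1)$\\
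\bottomrule
\end{tabular}
\end{table}

\subsection*{Related work.}
In the worst case, randomized acknowledgment has ratio $\frac{e}{e-1}$ \cite{kkr}. Constant
ratios of expectations for aggregation under Poisson arrivals are proved in \cite{mari,lu}.
Harada, Kawase and Sumita \cite{harada} bound the regret against a finite set of online experts,
whereas our comparator is the unrestricted optimum. Lee and Denardo \cite{lee} bound the error
caused by a finite planning horizon in lot sizing.

Our methods come from the study of curves in a random field. Building a curve from triangles at
successive scales goes back to the matching theorem of Leighton and Shor \cite{ls} and is used by
Ding and Wirth \cite{dw}; Talagrand \cite{talagrand} treats the corresponding upper bound by
chaining. Otto, Palmieri and Wagner \cite{opw}, and then Otto and Palmieri \cite{op}, study an
elastic curve in a Brownian potential by splitting its energy into dyadic scales. We use the same
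splitting, and the logarithm in the last row of Table~\ref{tab:rates} is the counterpart of
theirs. In that Gaussian problem all scales contribute equally. For a general law they do not,
and we must find the contribution of each. For this we borrow truncation along a chain from
Ossiander \cite{ossiander}, a square-sum estimate for deviations from chords in the style of
Jones \cite{jones}, and a form of Klass's estimate for the mean size of a sum \cite{klass}. We
prove the versions we need. Section~\ref{sec:model} contains the preliminaries,
Sections~\ref{sec:upper} and~\ref{sec:sharp} prove the two parts of Theorem~\ref{thm:main}, and
Section~\ref{sec:every} derives Table~\ref{tab:rates}.

\subsection*{Disclosure}
This paper was written by a large language model.

\section{Model and classical facts}\label{sec:model}

\begin{defn}[Schedule, cost and rule]
A \textbf{schedule} for the increments $a_1,\dots,a_N$ is a vector $r\in\{0,1\}^{N+1}$. Its
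history is given by $h_1=0$ and $h_{s+1}=(1-r_s)h_s+a_s$, and its \textbf{cost} is
$\sum_{s=1}^{N+1}(h_s+r_sK)$. A \textbf{rule} chooses $r_s$ as a function of $a_1,\dots,a_{s-1}$
and of independent randomness. Its \textbf{loss} is its cost minus the least cost of any schedule.
\end{defn}

A reset at the first call only adds cost, so we assume $r_1=0$. We then describe schedules by
partitions.

\begin{defn}[Partition]
A \textbf{partition} $\bt$ is a sequence of integer \textbf{cuts} $0=t_0<t_1<\dots<t_k=N$. Its
$i$-th \textbf{cycle} is $(t_{i-1},t_i]$, of length $\ell_i=t_i-t_{i-1}$. An index $s$ in this
cycle has \textbf{wait} $w_s=t_i-s$. We put
\[
 F(\bt;a)=kK+\sum_{s=1}^Na_sw_s,\qquad \Lambda(\bt)=F(\bt;a)-\min_{\bt'}F(\bt';a).
\]
\end{defn}

The partition of a schedule has a cut at $t\in\{1,\dots,N-1\}$ when $r_{t+1}=1$. The increment
$a_s$ is billed $w_s+1$ times, so the cost is $F+\sum_sa_s-(1-r_{N+1})K$. The loss therefore lies
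between $\Lambda$ and $\Lambda+K$.

\begin{defn}[Threshold rule]
After a cut at $t$, write $A_j=a_{t+1}+\dots+a_{t+j}$. The \textbf{threshold rule} next resets at
call $t+\ell+1$, that is, cuts at $t+\ell$, for the least $\ell$ with $A_1+\dots+A_\ell\ge K$.
\end{defn}

On each of its cycles, $\sum_sa_sw_s=A_1+\dots+A_{\ell-1}<K$.

A partition of a session induces a partition of each run, once we add cuts at the boundaries of
the runs. Let $\Lambda_i$ be the value of $\Lambda$ for run $i$ taken alone.

\begin{lem}\label{lem:split}
Every partition satisfies $\Lambda\ge\sum_i\Lambda_i-PK$. That of the threshold rule also
satisfies $\Lambda\le\sum_i\Lambda_i+2PK$.
\end{lem}

\begin{proof}
Adding the boundary cuts raises $F$ by at most $PK$ and turns it into a sum $\sum_iF_i$ over the
runs. Hence $\min F\le\sum_i\min F_i\le\min F+PK$, and the first claim follows. For the threshold
rule the added cuts lower $F$ by at most $PK$, since they split fewer than $P$ cycles.
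\end{proof}

It thus suffices to study one run, with $N$ increments of law $\nu$. A random partition of the
run is \textbf{online} if whether it cuts at $s$ depends only on $a_1,\dots,a_s$ and on randomness
independent of the run. Every rule induces an online partition.

\subsection{The integral}
Consider continuous nondecreasing functions $V\colon(0,\infty)\to[0,\infty)$ for which $V(x)/x$
is nonincreasing and bounded. If $V\ne0$, then $V(x)=x^3$ has a unique root $x_V>0$, and we put
\[
 \Phi(V)=\int_0^{x_V}V(x)^{2/3}\,\frac{dx}{x}.
\]
For $V=0$ put $x_V=\Phi(V)=0$. In this notation $\Psi_\nu(K)=\Phi(Ku)/Q$.

\begin{lem}\label{lem:Phi}
For such functions $V$ and $V'$ the following hold.
\begin{enumerate}[nosep]
\item $\Phi(V)\ge\frac32x_V^2$, and $\Phi(V)=\frac32\lambda$ if $V(x)=\lambda x$.
\item If $V'\le AV$ with $A\ge1$, then $\Phi(V')\le A\Phi(V)$.
\item $\Phi(V+V')\le4\Phi(V)+4\Phi(V')$.
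\end{enumerate}
\end{lem}

\begin{proof}
(1) We have $V(x)\ge x_V^2x$ for $x\le x_V$, with equality in the linear case.

(2) The map $\Phi$ is monotone. From $V(\sqrt A\,x)\le\sqrt A\,V(x)$ we get
$x_{AV}\le\sqrt A\,x_V$, and a change of variable gives $\Phi(AV)\le A^{2/3}A^{1/3}\Phi(V)$.

(3) Suppose $x_V\le x_{V'}$. Since $V(x)\le x_{V'}^2x$ for $x\ge x_V$, we have
$\Phi(\max\{V,V'\})\le\Phi(V)+\frac32x_{V'}^2+\Phi(V')$. Now apply (1), and (2) with $A=2$.
\end{proof}

\subsection{Bursts}
Let $\theta\in(0,\frac12]$ be an absolute constant, to be fixed at the end of
Section~\ref{sec:sharp}. We assume \eqref{eq:large} throughout, with $\eps$ as small as needed in
terms of $\theta$. In the estimates for one run, $c$ and $C$ denote positive absolute constants
that do not depend on $\theta$, while $c_\theta$ and $C_\theta$ may depend on it.

An increment is a \textbf{burst} if it exceeds $\theta Q$. Let $q$ be the probability of a burst,
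and put $b_s=\min\{a_s,\theta Q\}$. Multiplying the increments and $K$ by a common factor
multiplies the costs, $\mu$ and $\Psi_\nu(K)$ by that factor. So we may assume $\E b_s=1$. Put
\[
 L=\sqrt{2K},\qquad \xi_s=b_s-1,\qquad v=\E\xi_s^2.
\]
Condition \eqref{eq:large} gives $1\le\mu\le1/(1-\eps)\le2$, hence $L/2\le Q\le L$. It also gives
$\mu\le\eps Q+\eps\mu$ and $\E b_s^2\le\eps Q+\theta Q\eps\mu$. Therefore
\begin{equation}\label{eq:small}
 L\ge\frac1{2\eps},\qquad |\xi_s|\le\theta L,\qquad v\le3\eps L,\qquad
 qL\le\frac{4\eps}{\theta}\le1.
\end{equation}
Write $g_x(y)=|y|\min\{|y|,x\}$, and from now on let
\[
 V(x)=L^2\,\E g_x(\xi_1),\qquad \psi=\Phi(V)/L.
\]
Then $V(x)\le2L^2x$ and $x_V^3\le L^2v\le3\eps L^3$.

\begin{lem}\label{lem:trunc}
Write $\Psi=\Psi_\nu(K)$.
\begin{enumerate}[nosep]
\item $\psi\le4\Psi$ and $\Psi\le C(\psi+Kq)$.
\item $v+Kq\le C_\theta\,\E\zeta^2/\mu$ and $\E\zeta^2/\mu\le\frac43\Psi$.
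\item $v\le\theta\psi$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $b,b'$ be the truncations of $a,a'$. Then $|b-b'|\le\zeta$, with equality if neither $a$ nor
$a'$ is a burst.

(1) The convex function equal to $y^2$ for $|y|\le x$ and to $2x|y|-x^2$ otherwise lies between
$g_x$ and $2g_x$. Jensen's inequality gives $\E g_x(\xi_1)\le2\E g_x(b-b')\le2u(x)$, so
$V\le4Ku$. Conversely, $g_x(y+z)\le4g_x(y)+4g_x(z)$ gives $Ku(x)\le4V(x)+2KqQx$. Both claims
follow from Lemma~\ref{lem:Phi}.

(2) We have $v\le\frac12\E\zeta^2$. By Markov's inequality $\Prob(a'\le\theta Q/2)\ge\frac12$, so
$\E\zeta^2\ge q\theta^2Q^2/8$. This proves the first bound. For the second, let
$x^2=K\E\zeta^2/(2Q)$. Since $\E\zeta^2\le2\mu Q$, we have $x\le Q$, and so
$Ku(x)\ge K(x/Q)\E\zeta^2\ge x^3$. Thus $x_*\ge x$ and $\Psi\ge\frac32x^2/Q=\frac34\E\zeta^2/\mu$.

(3) Both $|\xi_1|$ and $x_V$ are at most $\theta L$. Hence
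$x_V^3=V(x_V)\ge L^2v\,x_V/(\theta L)$, which gives $v\le\theta x_V^2/L\le\theta\psi$.
\end{proof}

\subsection{Two identities}
Completing the square, as for the economic order quantity, gives
\begin{equation}\label{eq:square}
 F(\bt;b)=N\bigl(L-\tfrac12\bigr)+\En(\bt)+\sum_s\xi_sw_s,\qquad
 \En(\bt)=\frac12\sum_i(\ell_i-L)^2.
\end{equation}
We call $\En$ the \textbf{energy} of the partition. The \textbf{saving} of hindsight is
\[
 G=\max_{\bt}\Bigl(-\sum_s\xi_sw_s-\En(\bt)\Bigr).
\]
Adding a cut at every burst makes the wait of each burst zero and lengthens no wait. Hence
\begin{equation}\label{eq:opt}
 0\le\E\min_{\bt}F(\bt;a)-\Bigl(N\bigl(L-\tfrac12\bigr)-\E G\Bigr)\le KqN.
\end{equation}
For online partitions there is a second identity, a standard martingale computation. A potential
argument of this kind for Poisson arrivals is in \cite{lu}.

\begin{lem}\label{lem:online}
Let $\bt$ be online, and let $H_i$ be the sum of the $b_s$ over its $i$-th cycle. Then
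\[
 \E F(\bt;b)=N\bigl(L-\tfrac12-\tfrac v2\bigr)+\frac12\,\E\sum_i(H_i-L)^2.
\]
\end{lem}

\begin{proof}
Let $o_s$ be the sum of the $b_j$ that precede $s$ in its cycle. It is independent of $b_s$, and
$\sum_so_s=\sum_sb_sw_s$. So
$\E\sum_iH_i^2=\E\sum_s(2o_sb_s+b_s^2)=2\E\sum_sb_sw_s+N(1+v)$. It remains to use
$K+\frac12H_i^2=LH_i+\frac12(H_i-L)^2$ and $\E\sum_iH_i=N$.
\end{proof}

\subsection{Scales}
Suppose that $V\ne0$. For real $m>0$, the function $d\mapsto V(md^2/L)/d^3$ decreases strictly
from $\infty$ to $0$. Let $d_m$ be the point at which it equals $1$, and put
\[
 \rho_m=md_m,\qquad J_m=md_m^2,\qquad x_m=J_m/L.
\]
In the picture of the introduction, $\rho_m$ is the shift applied to $m$ resets and $J_m$ is its
cost. An increment of size $x_m$ pays for the shift by itself. The definition of $d_m$ can be
rewritten as
\begin{equation}\label{eq:balance}
 \frac{\E g_{x_m}(\xi_1)}{x_m^2}=\frac1{m\rho_m}.
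\end{equation}
Let $n$ be the largest power of $16$ with $n\le L/x_V$. Since $L/x_V\ge(3\eps)^{-1/3}$, we may
assume that $n$ exceeds any given constant. The \textbf{scales} are $m=n,n/2,n/4,\dots$, including
those below $1$. Put $\Sigma=\sum_md_m^2$, summed over all scales.

\begin{lem}\label{lem:scales}
The following hold.
\begin{enumerate}[nosep]
\item $d_m\le d_{Am}\le Ad_m$ for $A\ge1$, and $d_m\le2Lm$. Also $L/256\le\rho_n\le L$.
\item $cL\psi\le\Sigma\le CL\psi$.
\item $\Sigma\le C(d_{16}^2+d_{16^2}^2+\dots+d_n^2)$ and $n\Sigma\le CL^2$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) The first bounds follow from $V(Ax_m)\ge V(x_m)$, from $V(A^3x_m)\le A^3V(x_m)$ and from
$V(x)\le2L^2x$. At $m=L/x_V\in[n,16n)$ we have $d_m=x_m=x_V$ and $\rho_m=L$. This gives the bounds
on $\rho_n$.

(2) By (1), $2\le x_m/x_{m/2}\le8$, and $V^{2/3}$ lies between $d_m^2/4$ and $d_m^2$ on
$[x_{m/2},x_m]$. In the same way, $[x_n,x_V]$ contributes at most $Cd_n^2$ to $\Phi(V)$.

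(3) Note that $d_1\le\rho_n\le L$. By (1),
\[
 \sum_{m<1}d_m^2\le\sum_{j\ge0}\min\{d_1,2^{-j}L\}^2
 \le\sum_{1\le m\le n}d_m^2+\frac{L^2}{n^2}\le C\sum_{1\le m\le n}d_m^2.
\]
The first claim follows because $d_m$ is nondecreasing. It gives
$n\Sigma\le Cnd_n^2\ln n\le C\rho_n^2\le CL^2$.
\end{proof}

\section{The upper bound}\label{sec:upper}

We prove part~(1) of Theorem~\ref{thm:main}. The cost of the threshold rule is easy to bound. The
main work is to bound the saving of hindsight.

\begin{lem}\label{lem:thr}
The partition that the threshold rule induces on a run satisfies
\[
 \E F(\bt;a)\le N\bigl(L-\tfrac12\bigr)+N(1+36v+2Kq)+2K.
\]
\end{lem}

\begin{proof}
Consider a cycle of length $\ell$ and truncated total $H$. Let $M$ be the largest absolute value
of the sum of the $\xi_s$ over an initial segment of the cycle. The rule did not cut after
$\ell-1$ increments, so $(\ell-1)(\ell-2M)<L^2$. Hence $\ell\le L+1+2M$ and $0\le H\le L+1+3M$.

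Suppose that the cycle contains no burst and is neither the first nor the last of the run. Then
the rule's test gives $L^2\le\ell(\ell+1+2M)$, so $|H-L|\le1+3M$ and $\frac12(H-L)^2\le1+9M^2$.
For any other cycle the last bound holds with $K$ added. The expected number of these other
cycles is at most $qN+2$.

Whether $s$ lies in the $i$-th cycle is decided before $\xi_s$ is seen. Doob's inequality gives
$\E M_i^2\le4v\,\E\ell_i$, where $M_i=\ell_i=0$ if there is no $i$-th cycle. So
$\E\sum_iM_i^2\le4vN$, and Lemma~\ref{lem:online} yields
\[
 \E F(\bt;b)\le N\bigl(L-\tfrac12\bigr)+N(1+36v+Kq)+2K.
\]
Replacing $b$ by $a$ affects only the cycles with a burst, and each by less than $K$.
\end{proof}

We now view a partition as a curve. Let $\bar k$ be the least multiple of $n$ with $\bar k\ge k$.
Put $t_i=N+(i-k)L$ for $k<i\le\bar k$, and interpolate linearly to get a function $t$ on
$[0,\bar k]$. Then $\int(t'-L)^2=2\En$. A \textbf{dyadic interval} is an interval
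$I=[jm,(j+1)m]\subseteq[0,\bar k]$, with $m$ a scale and $j$ an integer. Let $\beta(I)$ be the
largest vertical distance between $t$ and its chord on $I$. It is zero when $|I|\le1$. For
$I=[y,y+n]$, also put $\alpha(I)=|t(y+n)-t(y)-nL|$.

\begin{lem}\label{lem:beta}
$\displaystyle\sum_I\frac{\beta(I)^2}{|I|}+\sum_{|I|=n}\frac{\alpha(I)^2}{n}\le C\En$.
\end{lem}

\begin{proof}
Let $\gamma(I)$ be the distance between $t$ and its chord at the midpoint of $I$. Bessel's
inequality for $t'-L$ in the Haar basis reads
$\sum_I4\gamma(I)^2/|I|+\sum_{|I|=n}\alpha(I)^2/n\le2\En$. On $I$, the difference between $t$ and
its chord is a sum of tents of heights $\pm\gamma(I')$, one for each dyadic $I'\subseteq I$. Tents
of equal width do not overlap. Hence, by the Cauchy--Schwarz inequality,
\[
 \frac{\beta(I)^2}{|I|}\le\frac1{|I|}\Bigl(\sum_{j\ge0}\max_{I'}\gamma(I')\Bigr)^2
 \le C\sum_{j\ge0}2^{-j/2}\sum_{I'}\frac{\gamma(I')^2}{|I'|},
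\]
where $I'$ runs over the dyadic subintervals of $I$ of length $2^{-j}|I|$. Sum over $I$.
\end{proof}

\begin{prop}\label{prop:upper}
$\E G\le C\psi N+CK$.
\end{prop}

\begin{proof}
If $V=0$, then $\xi_s=0$ and $G\le0$. Let $V\ne0$.

\medskip
\noindent\emph{Step 1: remove long cycles and symmetrize.}\par\nopagebreak\smallskip
Let $\bar L=\lceil L\rceil$. Given a partition, add a cut at $2j\bar L$ whenever the interval
$((2j-1)\bar L,(2j+1)\bar L)$ lies in $[0,N]$ and contains no cut. Each new cut costs $K$ and
shortens the waits of the preceding $\bar L$ increments by at least $\bar L$. So it raises
$F(\cdot\,;b)$ by at most $K$, and does so only if those $b_s$ total less than $\bar L/2$. This
event does not depend on the partition, and has probability at most $4v/\bar L$ by Chebyshev's
inequality. Afterwards all cycles have length at most $4\bar L\le5L$.

Restricting the maximum in $G$ to partitions with all $\ell_i\le5L$ therefore lowers $\E G$ by at
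most $vN\le\psi N$. We consider only these partitions. By the usual symmetrization with an
independent copy and random signs, the restricted expectation is at most
\begin{equation}\label{eq:sym}
 2\,\E\max_{\bt}\Bigl(\sum_s\xi_sw_s-\tfrac12\En(\bt)\Bigr),
\end{equation}
where each $\xi_s$ has now been multiplied by an independent uniform sign.

\medskip
\noindent\emph{Step 2: classify the partitions at each scale.}\par\nopagebreak\smallskip
We attach integers $z_I$ and $z'_I=\lfloor\beta(I)/\rho_{|I|}\rfloor$ to each dyadic interval. An
\textbf{$m$-class} consists of the partitions that share $\bar k$ and all $z_I,z_I'$ with
$|I|\ge m$. We fix a representative of each class. The $z_I$ are defined from the largest scale
down. For $I=[y,y+n]$, put
\[
 z_I=\Bigl\lfloor\frac{t(y+n)-(y+n)L}{\rho_n}\Bigr\rfloor
 -\Bigl\lfloor\frac{t(y)-yL}{\rho_n}\Bigr\rfloor.
\]
For $I=[y,y+m]$ with $m<n$, put $z_I=\lfloor(t(y+m)-\hat t(y+m))/\rho_m\rfloor$, where $\hat t$ is
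the curve of the representative of the $2m$-class.

Two curves $t,\tilde t$ in one $m$-class differ by at most $\rho_m$ at the multiples of $m$. So
\begin{equation}\label{eq:close}
 |t-\tilde t|\le3\rho_m(1+z'_I)\quad\text{on each dyadic $I$ of length $m$.}
\end{equation}
As $\rho_{2m}\le4\rho_m$, this gives $|z_I|\le13(1+z'_{I^+})$ for $|I|<n$, where $I^+$ is the
parent of $I$. For $|I|=n$ we have $|z_I|\le1+\alpha(I)/\rho_n$. Put
\[
 \kappa_m=\sum_{|I|\ge m}\bigl(1+|z_I|+z'_I\bigr).
\]
This number is constant on each $m$-class. The sum of $e^{-2(1+|z|+z')}$ over the integers $z$
and $z'\ge0$ is less than $\frac12$, and at least $\bar k/n$ intervals enter $\kappa_m$. Hence
\begin{equation}\label{eq:kraft}
 \sum_{m\text{-classes}}e^{-2\kappa_m}\le\sum_{j\ge1}2^{-j}=1.
\end{equation}
Next, $J_{m/2}\le J_m/2$, $J_m/\rho_m=d_m$ and $\sum_I|I|d_{|I|}^2=\bar k\Sigma$. The bounds on
$z_I$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:beta} now give
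\begin{equation}\label{eq:total}
 \sum_mJ_m\kappa_m\le C\sum_I\bigl(|I|d_{|I|}^2+d_{|I|}\beta(I)\bigr)+Cd_n\sum_{|I|=n}\alpha(I)
 \le C\bar k\Sigma+C\sqrt{\bar k\Sigma\,\En}.
\end{equation}

\medskip
\noindent\emph{Step 3: compare the waits within a class.}\par\nopagebreak\smallskip
Let $w^m$ be the vector of waits of the representative of the $m$-class. Let $\Delta^m_s\le5L$ be
the largest difference between two values of $w_s$ in that class. Put $w^{2n}_s=0$ and
$\Delta_s^{2n}=5L$. We claim that at every scale $m$,
\begin{equation}\label{eq:bracket}
 \sum_s\Delta_s^{2m}\le CLm\rho_m\kappa_m.
\end{equation}
For $m=n$ this follows from $N\le5L\bar k$, $\kappa_n\ge\bar k/n$ and $\rho_n\ge L/256$.

For $m<n$, let $e_i=\max t_i-\min t_i$, taken over the $2m$-class. Then \eqref{eq:close} gives
$\sum_ie_i\le6m\rho_{2m}\kappa_{2m}$. When $2m<1$, we use here that $z'_I=0$ and
$\kappa_{2m}\ge\bar k/(2m)$. At most $\sum_ie_i$ indices $s\le N$ satisfy
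$\min t_i<s\le\max t_i$ for some $i$, because every $t_i<N$ is an integer. Any other $s$ lies in
the $i$-th cycle for the same $i$ throughout the class, so $\Delta^{2m}_s\le e_i$. Each $i$ occurs
in this way at most $5L$ times. Thus $\sum_s\Delta_s^{2m}\le10L\sum_ie_i$, which proves the claim.

\medskip
\noindent\emph{Step 4: chain with truncation.}\par\nopagebreak\smallskip
For each scale $m$, put
\[
 Z_m=\sum_s\Bigl(\xi_s\one\{|\xi_s|\le x_m\}\,(w_s^m-w_s^{2m})
 +|\xi_s|\one\{x_m<|\xi_s|\le x_{2m}\}\,\Delta_s^{2m}\Bigr).
\]
It depends on the partition only through its $m$-class. Suppose $x_m<|\xi_s|\le x_{2m}$. Then the
first terms for this $s$, over all scales, telescope to $\xi_sw_s^{2m}$. The second term at scale
$m$ is at least $\xi_s(w_s-w_s^{2m})$. Since $x_m\to0$ as $m\to0$,
\begin{equation}\label{eq:chain}
 \sum_s\xi_sw_s\le\sum_mZ_m+5L\sum_s|\xi_s|\one\{|\xi_s|>x_n\}.
\end{equation}
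By \eqref{eq:balance}, the last term has mean at most $5LNx_n/(n\rho_n)\le CN\Sigma/L$.

Fix an $m$-class, and let $X_s$ be the $s$-th summand of $Z_m$ divided by $J_m=Lx_m$. We have
$|w_s^m-w_s^{2m}|\le\Delta_s^{2m}\le5L$ and $x_{2m}\le8x_m$, so $|X_s|\le40$. By symmetry and
\eqref{eq:balance},
\[
 \E X_s\le\frac{\Delta_s^{2m}}{Lm\rho_m},\qquad \E X_s^2\le\frac{40\,\Delta_s^{2m}}{Lm\rho_m}.
\]
The $X_s$ are independent and $e^{X_s}\le1+X_s+CX_s^2$. So \eqref{eq:bracket} gives
$\E e^{Z_m/J_m}\le e^{A\kappa_m}$ for an absolute constant $A$. Let $Y_m$ be the maximum of
$Z_m-(A+2)J_m\kappa_m$ over the $m$-classes. By \eqref{eq:kraft}, $\E e^{Y_m/J_m}\le1$, and hence
$\E Y_m^+\le J_m$. These bounds sum to at most $2J_n\le2L^2$.

\medskip
\noindent\emph{Step 5: pay with the energy.}\par\nopagebreak\smallskip
By \eqref{eq:total}, every partition satisfies
\[
 \sum_mZ_m\le\sum_mY_m^++C\bar k\Sigma+\tfrac14\En.
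\]
A cycle shorter than $L/2$ has energy at least $L^2/8$, so $\bar k\le n+2N/L+8\En/L^2$. By
Lemma~\ref{lem:scales}(3), $n\Sigma\le CL^2$. As $n$ is large, this gives
$C\bar k\Sigma\le C'(K+N\Sigma/L)+\frac14\En$ with $C'$ absolute. Together with
\eqref{eq:chain}, it bounds \eqref{eq:sym} by $CN\Sigma/L+CK$. Lemma~\ref{lem:scales}(2) ends the
proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part~(1)]
On one run, Lemma~\ref{lem:thr}, inequality \eqref{eq:opt} and Proposition~\ref{prop:upper} give
\[
 \E\Lambda\le CN(\psi+1+v+Kq)+CK\le C_\theta N\bigl(\Psi_\nu(K)+\mu\bigr)+CK,
\]
where the second step is Lemma~\ref{lem:trunc}. Add over the runs with Lemma~\ref{lem:split}.
\end{proof}

\section{Sharpness}\label{sec:sharp}

We prove part~(2) of Theorem~\ref{thm:main}. By Lemma~\ref{lem:trunc} there are two losses per
call to account for: $\psi$ from the ordinary increments and $Kq$ from the bursts.

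\subsection{Ordinary increments}
The first lemma is a form of Klass's estimate \cite{klass}.

\begin{lem}\label{lem:klass}
If $x>0$ and $\lambda=r\,\E g_x(\xi_1)/x^2\le1$, then $\E|\xi_1+\dots+\xi_r|\ge\lambda x/9$.
\end{lem}

\begin{proof}
Rescale to $x=1$. Let $Y=(\sum_{s\le r}\xi_s^2)^{1/2}$, and let $Y_s$ be the same expression
without the $s$-th term. Separating the terms with $|\xi_s|>1$ gives
$\E Y_s\le\E Y\le\sqrt\lambda+\lambda\le2$. Since $Y\le|\xi_s|+Y_s$, independence and Jensen's
inequality give
\[
 \E Y\ge\sum_s\E\frac{\xi_s^2}{|\xi_s|+Y_s}\ge r\,\E\frac{\xi_1^2}{|\xi_1|+2}\ge\frac\lambda3,
\]
with $0/0$ read as $0$. Symmetrization and Khintchine's inequality give
$\E|\sum_s\xi_s|\ge\E Y/(2\sqrt2)$.
\end{proof}

\begin{prop}\label{prop:lower}
There is an absolute constant $c_1>0$, independent of $\theta$, such that
\[
 \E G\ge c_1\psi N-CN-CK.
\]
\end{prop}

\begin{proof}
Let $k=\max\{1,\lfloor N/L\rfloor\}$. We use the cuts $t_i=\lfloor iL+\varphi(i)\rfloor$ for
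$i<k$, and $t_k=N$. The function $\varphi$ will take values in $[0,L/7]$ and vanish at $0$.
Allowing for the rounding and the last cycle,
\begin{equation}\label{eq:round}
 \En\le\sum_{i=1}^{k}\bigl(\varphi(i)-\varphi(i-1)\bigr)^2+N+CK.
\end{equation}
If $V=0$, take $\varphi=0$. Otherwise let $k'$ be the largest multiple of $n$ with $k'\le N/L$,
and put $\eta=1/5000$.

We first build $\varphi$, starting from $0$. Go through the scales $m=n,n/16,\dots,16$ that
satisfy $\eta d_m\ge1$, in this order, and put $h=h_m=\eta\rho_m\ge16$. For each dyadic interval
$I\subseteq[0,k']$ of length $m$, consider the indices $s$ such that
\[
 iL+\varphi(i)+h/4<s\le iL+\varphi(i)+h/2\quad\text{for an integer $i$ in the middle half of $I$,}
\]
with the current $\varphi$. The \textbf{probe} of $I$ consists of the first
$r_m=\frac m2\lfloor h/4\rfloor$ of these indices. Let $S_I$ be the sum of the $\xi_s$ over the
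probe. If $S_I>0$, add to $\varphi$ the tent that has height $h$ at the midpoint of $I$ and
vanishes outside $I$. Otherwise leave $\varphi$ unchanged.

Next we check that the probes are disjoint. Since $h_{m/16}\le h_m/16$, the heights at all later
scales total at most $h/15$. In particular $\varphi\le\frac{16}{15}\eta L\le L/7$, and the indices
probed for a given $i$ lie in $(iL,iL+L/7]$. Fix $i$ in the middle half of $I$. If the tent is
added, $\varphi(i)$ rises by at least $h/2$, and the later probes for $i$ lie after the present
one. If it is not added, they lie before it.

The same comparison locates the final cut $t_i$. Let $s$ be in the probe of $I$, for this $i$. If
$S_I>0$, then $s\le t_i$ and $w_s\le L/4$. If $S_I\le0$, then $s>t_i$ and
$w_s=t_{i+1}-s\ge3L/4$.

Now condition on the outcomes of all the tests. This fixes the partition and the probes. The
conditioning event is an intersection of conditions on sums over fixed disjoint sets. So an
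unprobed $\xi_s$ has conditional mean $0$. By exchangeability, each $\xi_s$ in the probe of $I$
has conditional mean $\E[S_I\mid S_I>0]/r_m$ or $\E[S_I\mid S_I\le0]/r_m$, according to the
outcome for $I$. Here $S_I$ is distributed as $\xi_1+\dots+\xi_{r_m}$, because its probe is chosen
from increments not yet seen. The probe of $I$ therefore contributes to $\E\sum_s\xi_sw_s$ at most
\[
 \tfrac L4\,\E S_I^+-\tfrac{3L}4\,\E S_I^-=-\tfrac L4\,\E|S_I|.
\]
By \eqref{eq:balance}, Lemma~\ref{lem:klass} applies with $x=x_m$ and
$\lambda=r_m/(m\rho_m)\in[\eta/16,\eta/8]$. The contribution is thus at most $-\eta md_m^2/576$.

Finally we compare with the energy. The slopes of the tents are multiples of distinct Haar
functions, so they are orthogonal. A tent at scale $m$ has slopes $\pm2\eta d_m$ and adds
$4\eta^2md_m^2$ to the sum in \eqref{eq:round}. Hence
\[
 \E G\ge\Bigl(\frac\eta{576}-4\eta^2\Bigr)k'\sum_{m\text{ used}}d_m^2-N-CK,
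\]
and the coefficient is positive. The scales skipped because $\eta d_m<1$ have
$\sum d_m^2\le\sum_{j\ge0}\min\{1/\eta,2^{-j}L\}^2\le CL$. So the scales used give at least
$c\Sigma-CL$, by Lemma~\ref{lem:scales}(3). The claim follows from $N/L-n\le k'\le N/L$,
$n\Sigma\le CK$ and $\Sigma\ge cL\psi$.
\end{proof}

\subsection{Bursts}
A rule can reset just after a burst. It cannot arrange for the previous reset to come one full
cycle earlier, and with hindsight this can be arranged at little cost.

\begin{prop}\label{prop:burst}
Every online partition satisfies $\E\Lambda\ge c_\theta KqN-C_\theta K$.
\end{prop}

\begin{proof}
Cutting every $\lceil L\rceil$ indices gives $\E F\le K(N/L+1)+\mu NL/2\le1.1\,LN+K$. If the
number $k$ of cycles has $\E k>3N/L$, the cuts alone cost more than $1.5\,LN$ on average. Then
$\E\Lambda\ge0.4\,LN-K$, which suffices because $qL\le1$. So assume $\E k\le3N/L$.

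Let $R\ge12$ be a large constant depending on $\theta$, and put $W=\lceil RL\rceil$. We take
$\eps$ small in terms of $R$; in particular $L\ge R$. An index $s$ with $2W<s\le N-2W$ is
\textbf{calm} if two conditions hold within distance $2W$ of $s$: no increment other than $a_s$
is a burst, and every sum of consecutive $\xi_j$, with $\xi_s$ left out, is at most $L/R^2$ in
absolute value. By Kolmogorov's inequality and \eqref{eq:small}, such an index fails to be calm
with probability at most $4Wq+16WvR^4/L^2\le\frac14$. The index is \textbf{exposed} if no cut lies
within distance $L/20$ of $s-L$. The expected number of indices in this range that are not exposed
is at most $(L/10+1)\E k\le N/2$.

Neither property depends on $a_s$. So the expected number of calm exposed bursts is at least
$q(N/4-4W)$. We show that at each of them, changing the cuts in $[s-W,s+W]$ lowers $F(\cdot\,;a)$
by at least $\theta L^2/6400$. These windows are disjoint, so the changes can be made one after
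another, and the proposition follows.

Suppose first that some interval of length $5L$ in the window has no cut. Add a cut at an integer
nearest to its midpoint. At least $2L$ increments, which total at least $L$, then wait at least
$2L$ less. This lowers $F$ by at least $2L^2-K\ge L^2$.

Otherwise there are cuts $t'$ and $t''$ in the window, within $5L$ of its two ends. As in
\eqref{eq:square}, any partition of $(t',t'']$, of energy $\En$, contributes to $F(\cdot\,;a)$ the
amount
\[
 (t''-t')\bigl(L-\tfrac12\bigr)+\En+(a_s-1)w_s+\sum_{j\ne s}\xi_jw_j.
\]
The last term is a total of at most $2W$ sums of consecutive $\xi_j$. Its absolute value is
therefore at most $4L^2/R$. Since $s$ is exposed, in the given partition either $w_s\ge L/40$ or
the cycle of $s$ has $|\ell-L|\ge L/40$. As $a_s-1\ge\theta L/4$, in both cases
\[
 \En+(a_s-1)w_s\ge\theta L^2/3200.
\]
For the new partition, cut at $s$. Divide each of the two pieces, of length $y\ge(R-5)L$, into
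$j=\lfloor y/L\rfloor$ cycles whose lengths differ by at most one. Then $w_s=0$, and each piece has
energy at most $\frac j2(L/j+1)^2\le CL^2/R$. So $F$ drops by at least $(\theta/3200-C/R)L^2$,
which is enough for large $R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part~(2)]
Fix $\theta=\min\{c_1,\frac12\}$, and then fix $\eps$. Consider an online partition of one run. By
Lemma~\ref{lem:online}, $\E F(\bt;a)\ge N(L-\frac12-\frac v2)$. With \eqref{eq:opt},
Proposition~\ref{prop:lower} and Lemma~\ref{lem:trunc}(3), this gives
\[
 \E\Lambda\ge\E G-N\bigl(\tfrac v2+Kq\bigr)\ge N\bigl(\tfrac{c_1}2\psi-Kq-C\bigr)-CK.
\]
Average this bound and that of Proposition~\ref{prop:burst}, with weights proportional to
$c_\theta$ and $2$. As $\theta$ is now an absolute constant, the result is
$\E\Lambda\ge cN(\psi+Kq)-CN-CK$. By Lemma~\ref{lem:trunc}(1), and with new constants,
\[
 \E\Lambda\ge N\bigl(c\,\Psi_\nu(K)-C\mu\bigr)-CK.
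\]
Add over the runs with Lemma~\ref{lem:split}.
\end{proof}

\section{The rule or the problem?}\label{sec:every}

Theorem~\ref{thm:main} compares the threshold rule with the best rule up to a constant factor.
For common laws the two are closer than that.

\begin{prop}\label{prop:gap}
Under the assumptions of Theorem~\ref{thm:main}, let $\zeta_i$ be the variable $\zeta$ of the law
$\nu_i$. Every rule $\pi$ satisfies
\[
 \E\loss_{\thr}(S)-\E\loss_\pi(S)\le C\sum_{i=1}^PN_i\Bigl(\mu_i+\frac{\E\zeta_i^2}{\mu_i}\Bigr)+CPK.
\]
\end{prop}

\begin{proof}
On one run, Lemmas~\ref{lem:online} and~\ref{lem:thr} bound the difference of the two values of
$\E\Lambda$ by $N(1+37v+2Kq)+2K$. Apply Lemma~\ref{lem:trunc}(2) and Lemma~\ref{lem:split}.
\end{proof}

For sessions with a single run of law $\nu$, define
\[
 \lambda_{\thr}(K)=\limsup_{N\to\infty}\frac{\E\loss_{\thr}}{N},\qquad
 \lambda_{\best}(K)=\liminf_{N\to\infty}\,\inf_\pi\frac{\E\loss_\pi}{N}.
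\]
Below, $\asymp$ means that the ratio of the two sides stays between positive constants for large
arguments. These constants may depend on $\nu$.

\begin{thm}[A fixed law]\label{thm:rates}
There are absolute constants $c,C>0$ such that, for every law $\nu$ on $[0,\infty)$ of finite mean
that is not a point mass, and for all sufficiently large $K$ depending on $\nu$,
\[
 c\,\Psi_\nu(K)\le\lambda_{\best}(K)\le\lambda_{\thr}(K)\le C\,\Psi_\nu(K).
\]
In each of the following cases, moreover, $\lambda_{\thr}(K)/\lambda_{\best}(K)\to1$ as
$K\to\infty$.
\begin{enumerate}[nosep]
\item If $\Prob(a>x)\asymp x^{-p}$ with $1<p<2$, then $\Psi_\nu(K)\asymp K^{(3-p)/(2p+2)}$.
\item If $\Prob(a>x)\asymp x^{-2}$, then $\Psi_\nu(K)\asymp K^{1/6}(\ln K)^{5/3}$.
\item If $\nu$ has finite variance, then $\Psi_\nu(K)\asymp K^{1/6}\ln K$.
\end{enumerate}
\end{thm}

\begin{proof}
For $x\ge1$ and $K\ge1$, the value $u(x)$ is at least a positive constant depending on $\nu$. So
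$x_*$ has order at least $K^{1/3}$, and $\Psi_\nu(K)\ge\frac32x_*^2/Q\to\infty$. The terms $\mu$ in
Theorem~\ref{thm:main} are then negligible, which gives the first claim.

Since $u(x)\le2\mu x$, any fixed interval $(0,x_0]$ contributes $O(1)$ to the integral in
\eqref{eq:Psi}. In cases (1) and (2), the tail of $|a-a'|$ has the same order as that of $a$.
Uniformly for $2\le x\le Q$, the three cases therefore give
\[
 u(x)\asymp x^{2-p},\qquad u(x)\asymp\ln x,\qquad u(x)\asymp1.
\]
Accordingly $x_*$ has order $K^{1/(p+1)}$, $(K\ln K)^{1/3}$ or $K^{1/3}$, which is $o(Q)$ each
time. The integral has order $x_*^{2(2-p)/3}$, $(\ln K)^{5/3}$ or $\ln K$. This gives the three
orders of $\Psi_\nu(K)$.

By Proposition~\ref{prop:gap}, $\lambda_{\thr}-\lambda_{\best}$ is $O(1+\E\zeta^2)$, provided
that the upper limit defining $\lambda_{\thr}$ is a limit. It is one: $\E\min F$ is subadditive in
$N$, and $\E F/N$ converges for the threshold rule by the renewal-reward theorem. Finally,
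$\E\zeta^2=u(Q)$ has order $K^{1-p/2}$, $\ln K$ or $1$. Each of these is $o(\Psi_\nu(K))$, the
first because
\[
 \frac{3-p}{2p+2}-\Bigl(1-\frac p2\Bigr)=\frac{(p-1)^2}{2p+2}>0.\qedhere
\]
\end{proof}

We leave three questions open. For regularly varying tails, does $\lambda_{\thr}(K)/\Psi_\nu(K)$
converge, and to what? What replaces \eqref{eq:Psi} when the mean is infinite? For which dependent
stationary increments does the loss of the threshold rule stay within a constant factor of the
least possible?

\end{document}
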